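# Compatible Policy Gradients from Overfitted Infinite-Width Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods for continuous control fit a large network to a replay buffer and then extract a policy gradient from it. We analyze this procedure for an infinite-width ReLU critic trained by off-policy temporal difference learning to zero error on a single buffer, with fixed target policy smoothing and no regularization. We assume smooth rewards, transition densities and actors, Gaussian reward noise, and $n$ independent transitions covering a cube with $q$ state and $p$ action dimensions. For every discount factor, training converges with probability tending to one, but the value error does not vanish. Nevertheless, the two-point Compatible Policy Gradient (CPG) recovers the deterministic policy gradient up to its smoothing bias, uniformly over actors. For a fixed actor and a small perturbation radius $\mu\ge0$, its statistical error has order
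$$n^{-1/2}\big(\mu+n^{-1/(p+q)}\big)^{-(p+2)/2},$$
up to logarithmic factors. CPG with a fixed radius therefore attains the parametric rate. Differentiating the critic ($\mu=0$), as TD3 does, gives a vanishing statistical error if and only if $q\ge3$.

## 1 Introduction

The deterministic policy gradient (DPG) theorem [1] expresses the gradient of the return through the action-gradient of the $Q$-function. DDPG [2] and TD3 [3] replace that function by a neural critic, trained by temporal difference (TD) learning on a replay buffer. A critic is *compatible* when this replacement preserves the policy gradient. The classical sufficient conditions [1, 4] require a linear structure that neural critics lack.

Saglam and Kalogerias [5] observed that a function can fit finitely many samples exactly and still have arbitrary slopes. They left open whether the critics of modern algorithms have accurate gradients. As a remedy they proposed CPG, which uses two critic values at a distance of order $\mu$ in the action space, and they bounded its error by a constant times
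$$\frac{\text{value error of the critic}}{\mu}+\mu .$$
They suggested that overfitting the critic would ideally remove the first term, and deferred the analysis of off-policy training and of convergence.

Overfitting raises two difficulties. A network that interpolates noisy targets need not have accurate values. Moreover, TD learning feeds its errors back into its own targets, on the same data, indefinitely.

In this paper we determine what happens for the TD3 critic in the infinite-width limit. The setting is a smooth stochastic environment of fixed dimension, with smooth actors and an independently sampled buffer that has full coverage and Gaussian reward noise. We prove three results.

1. **Training is stable and CPG is compatible (Theorem 1).** Target policy smoothing makes off-policy bootstrapping converge for every $\gamma<1$. CPG is consistent up to its smoothing bias, simultaneously for all actors in a smoothness ball. The actor may therefore be trained on the same buffer.
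2. **The gradient error has an exact order (Theorem 2).** For a fixed actor, our upper and lower bounds match up to logarithms for every small $\mu\ge0$. The statistical error of the differentiated critic diverges for $q=1$, does not vanish for $q=2$, and vanishes for $q\ge3$. CPG with fixed $\mu$ is polynomially more accurate in every dimension.
3. **Value accuracy is not the reason (Theorem 3).** The value error in the bound of [5] stays bounded away from zero in probability.

## 2 Related Work

Two-point action perturbations were developed for DPG by Kumar et al. [6], using rollouts, and combined with a critic in [5]. MAGE [7] trains the action-gradient directly, while Na and Lee [8] use Gaussian smoothing to avoid irregular action-gradients. Huang et al. [9] bound the value and action-gradient risks of a regularized neural critic. Kallus and Uehara [10] analyze the bandwidth trade-off for doubly robust estimators of the DPG. Our critic has no penalty, and the gradient estimate has no debiasing term.

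Off-policy TD learning with function approximation can diverge [11]. The closest analyses of interpolating critics are those of Xiao et al. [12] and Che et al. [13]. They identify the minimum-norm fixed point and prove convergence under a norm condition on the matrix that extrapolates from buffer points to successor points. Che et al. remove the condition when the bootstrapped state-action pairs are themselves in the data. Here no successor pair is in the data. We prove that the extrapolation matrix has spectral radius at most $1+o(1)$, and we determine the statistical error of the resulting gradients.

In supervised learning, interpolation with Sobolev and ReLU kernels is inconsistent in fixed dimension [14, 15, 16]; see [17] for Sobolev norms. Theorem 3 adapts the bump-function argument of Rakhlin and Zhai [14] to bootstrapped targets. The idea that an interpolator can be right on average while wrong pointwise appears in the experiments and conjectures of Nakkiran and Bansal [18]. Tuo and Zou [19] obtain matching variance bounds for linear functionals of kernel ridge regression, including derivatives. We share their use of dual norms and test functions, but their variance bounds exclude interpolation and do not involve bootstrapping.

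## 3 Technical Preliminaries

Let $\mathcal S=[0,1]^q$ and $\mathcal A=[0,1]^p$, with $p,q\ge1$. Put
$$\mathcal X=\mathcal S\times\mathcal A,\qquad D=p+q,\qquad m=(D+1)/2 .$$
The mean reward is $R$, the transition density is $P(s'\mid x)$, and the discount factor is $\gamma\in(0,1)$. We write $(Pv)(x)=\int v(s')P(s'\mid x)\,ds'$. These objects are fixed as $n\to\infty$.

**Assumption 1.** *$R\in C^{D+2}(\mathcal X)$ and $\sup_{s'}\|P(s'\mid\cdot)\|_{C^{D+2}(\mathcal X)}<\infty$.*

**Assumption 2.** *The buffer consists of $n$ i.i.d. tuples $(x_i,r_i,s_i')$. The density of $x_i$ is bounded above and away from zero on $\mathcal X$, and $s_i'\sim P(\cdot\mid x_i)$. The rewards are $r_i=R(x_i)+\nu\epsilon_i$, where $\nu>0$ and $\epsilon_i\sim\mathcal N(0,1)$ is independent of $(x_i,s_i')$.*

The buffer distribution need not be related to the actor.

**Actors and perturbations.** Fix $a_0\in(0,1/2)$ and $B<\infty$. Let $\mathcal C$ be the class of policies $\pi:\mathcal S\to[a_0,1-a_0]^p$ with $\|\pi\|_{C^{D+2}}\le B$. The perturbation $u\in\mathbb R^p$ has identity covariance and an even, compactly supported $C^\infty$ density $\varphi$. It replaces the Gaussian of [5] so that actions stay in $\mathcal A$. All radii below are at most $\mu_0=a_0/(2\sup|u|)$.

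Target policy smoothing [3], with a fixed radius $\sigma>0$, is the operator
$$(A_\pi f)(s)=\mathbb E_u f(s,\pi(s)+\sigma u).$$
Let $Q^\pi_\sigma$ be the bounded solution of $Q=R+\gamma PA_\pi Q$. Setting $\sigma=0$ gives the usual $Q^\pi$.

**Gradient surrogates.** For a measurable weight $b:\mathcal S\to\mathbb R^{d\times p}$, define
$$G_\mu(f)=\int b(s)\,\mathbb E_u\Big[\frac{f(s,\pi(s)+\mu u)-f(s,\pi(s))}{\mu}\,u\Big]ds,\qquad G_0(f)=\int b(s)\nabla_af(s,\pi(s))\,ds. \tag{1}$$
Take $b=(1-\gamma)^{-1}\rho\,\nabla_\theta\pi_\theta$ for a state density $\rho$. Then $G_\mu$ is CPG and $G_0$ is the actor update of TD3. When $\rho$ is the discounted state density $\rho^{\pi_\theta}$, the DPG theorem for the return $J$ reads
$$\nabla J(\theta)=G_0(Q^{\pi_\theta}). \tag{2}$$

**The critic.** We use a fully connected ReLU network with a fixed number $K\ge2$ of hidden layers, input $(x,1)$, and no further biases. We work throughout in its infinite-width limit with zero initial output. In this limit, gradient flow on the squared loss with labels $y\in\mathbb R^n$ converges to the minimum-norm interpolant in the reproducing kernel Hilbert space $H$ of the neural tangent kernel $k$ [20, 21]. We write this interpolant as
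$$\mathcal Iy=\sum_i y_iL_i,$$
where $L_i\in H_n:=\operatorname{span}\{k(\cdot,x_j)\}$ and $L_i(x_j)=\mathbf 1\{i=j\}$. A warm start from an earlier fit gives the same function.

## 4 Compatibility of Overfitted Critics

### 4.1 Problem Statement

Starting from $\hat Q_0=0$, the critic is trained to zero loss against a frozen target network, which is then overwritten:
$$\boxed{\ \hat Q_{t+1}=\mathcal I\Big(\big(r_i+\gamma\,(A_{\pi_t}\hat Q_t)(s_i')\big)_{i=1}^n\Big)\ } \tag{3}$$
The same buffer is used at every step. The expectation in $A_{\pi_t}$ arises because the target noise is redrawn during each fit. The two critics of clipped double $Q$-learning coincide in this limit, so one suffices.

The interpolation operator is not an averaging operator in general, so the contraction of the Bellman operator does not transfer to (3). We ask whether (3) converges, and whether (1) is accurate at its limit.

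### 4.2 Provably Stable Off-Policy Training

The appropriate norm is weak in the action variable. Let $f_j(s)$, $j\in\mathbb Z^p$, be the Fourier coefficients of $f(s,\cdot)$, and set
$$\|f\|_{\mathrm w}^2=\sum_{j}(1+|j|)^{-2p}\int|f_j(s)|^2ds .$$
This norm controls averages of $f$ against smooth functions of the action. Both the TD targets and CPG use the critic only through such averages.

**Theorem 1 (Stability and uniform compatibility).** *Let Assumptions 1 and 2 hold, fix $\sigma,\mu\in(0,\mu_0]$, and put $\lambda=n^{-1/(3D^3)}$. With probability tending to one, the following hold simultaneously.*

*(i) For every sequence $\pi_t\in\mathcal C$, the iterates (3) track the exact iterates $Q_{t+1}=R+\gamma PA_{\pi_t}Q_t$, $Q_0=0$:*
$$\sup_{t\ge0}\|\hat Q_t-Q_t\|_{\mathrm w}\le C_\sigma\lambda .$$

*(ii) For every $\pi\in\mathcal C$, exactly one $\hat Q^\pi\in H_n$ satisfies $\hat Q^\pi(x_i)=r_i+\gamma(A_\pi\hat Q^\pi)(s_i')$ for all $i$. If $\pi_t\equiv\pi$, then $\hat Q_t\to\hat Q^\pi$ in $H$, and $\|\hat Q_t-\hat Q^\pi\|_{\mathrm w}\le C_\sigma\big(\frac{1+\gamma}2\big)^t$.*

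*(iii) For every $\pi\in\mathcal C$ and every weight $b$,*
$$\big|G_\mu(\hat Q^\pi)-G_0(Q^\pi)\big|\le\sup_s\|b(s)\|\,\big[C(\mu^2+\sigma^2)+C_{\mu,\sigma}\lambda\big].$$

*The constants do not depend on $n$, $\pi$, $b$ or $d$, and $C$ does not depend on $\mu$ or $\sigma$.*

The proof is in Appendix A.3. Informally, an interpolating critic stores its noise in features whose width is the spacing of the data. Averaging over actions cancels many such features, so little noise reaches the next targets. We establish this cancellation in operator norm, which makes it valid for functions that depend on the buffer.

We have not optimized the exponent of $\lambda$. Letting $\mu$ and $\sigma$ tend to zero slowly enough makes the whole error in (iii) vanish in probability. Uniformity in $\pi$ also gives a guarantee for the actor.

**Corollary 1 (Actor-critic on one buffer).** *In the setting of Theorem 1, suppose that $\pi_\theta\in\mathcal C$ and $\|\nabla_\theta\pi_\theta\|\le B$ for all $\theta\in\mathbb R^d$. Suppose also that the initial state density is bounded, that (2) holds, and that $\nabla J$ is $L_J$-Lipschitz. Let*
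$$\theta_{t+1}=\theta_t+L_J^{-1}G_\mu(\hat Q^{\pi_{\theta_t}}),$$
*with states weighted by $\rho^{\pi_{\theta_t}}$. With probability tending to one, for all $T\ge1$,*
$$\frac1T\sum_{t<T}|\nabla J(\theta_t)|^2\le\frac{2L_J(\sup J-J(\theta_0))}{T}+\big[C(\mu^2+\sigma^2)+C_{\mu,\sigma}\lambda\big]^2 .$$

The critic in this corollary is entirely off-policy, while the actor update uses the on-policy state distribution.

### 4.3 The Exact Order of the Gradient Error

We now fix the actor and compare CPG with differentiation of the same critic. Where $\hat Q^\pi$ is not uniquely defined, we set it to zero.

**Theorem 2 (Matching bounds).** *Let Assumptions 1 and 2 hold. Fix $\sigma\in(0,\mu_0]$, a policy $\pi\in\mathcal C$, and a continuous weight $b\not\equiv0$, none depending on the buffer. There are $\mu_1>0$ and $C<\infty$ such that the following hold for every sequence $\mu=\mu_n\in[0,\mu_1]$, with*
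$$\Delta_n=n^{-1/2}\big(\mu+n^{-1/D}\big)^{-(p+2)/2}.$$

*(i) With probability tending to one, $|G_\mu(\hat Q^\pi)-G_\mu(Q^\pi_\sigma)|\le\Delta_n(\log n)^C$.*

*(ii) For all deterministic vectors $g_n$ and every $t>0$,*
$$\limsup_{n\to\infty}\ \mathbb P\big(|G_\mu(\hat Q^\pi)-g_n|\le t\Delta_n\big)\le Ct .$$

The center $G_\mu(Q_\sigma^\pi)$ is within $O(\mu^2+\sigma^2)$ of $G_0(Q^\pi)$. The lower bound holds around any center, including the true gradient. Up to logarithms, the statistical errors are as follows.

| Actor update | State dimension | Error | Behavior |
|---|---|---|---|
| Differentiated critic | $q=1$ | $n^{1/(2D)}$ | diverges |
| Differentiated critic | $q=2$ | $1$ | does not vanish |
| Differentiated critic | $q\ge3$ | $n^{-(q-2)/(2D)}$ | vanishes |
| CPG, fixed $\mu>0$ | any $q$ | $n^{-1/2}$ | parametric rate |

Thus differentiation behaves like CPG with radius equal to the data spacing $\tau=n^{-1/D}$. A count suggests the threshold. The noise in the critic has slope of order $1/\tau$, and the graph of the policy meets about $\tau^{-q}$ cells of the data. Averaging independent contributions from these cells would leave variance $\tau^{q-2}$. Appendices A.4 and A.5 prove that this order survives the dependence created by interpolation and bootstrapping.

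Finally, consider the perturbation representation error of [5],
$$\mathrm{PRE}_n^2=\int\rho(s)\,\mathbb E_u\big[(\hat Q^\pi-Q^\pi)^2(s,\pi(s)+\mu u)\big]ds .$$

**Theorem 3 (The values remain inaccurate).** *Let Assumptions 1 and 2 hold. Fix $\sigma,\mu\in(0,\mu_0]$, $\pi\in\mathcal C$ and a continuous state density $\rho$. Then*
$$\lim_{t\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P(\mathrm{PRE}_n\le t)=0 .$$

Overfitting therefore leaves the value term of [5] in place, while the statistical error that this term is meant to control vanishes at the parametric rate.

## 5 Conclusions and Future Work

Under Assumptions 1 and 2, an infinite-width critic can memorize its replay buffer, retain a nonvanishing value error, and still supply accurate policy gradients. Smoothing the target actions suffices for stable training. Smoothing the actor's queries, as CPG does, gives the parametric rate up to logarithms. Without the second step, averaging over states removes the noise exactly when there are at least three state dimensions.

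**Future Work.** The results are asymptotic in fixed dimension, and we report no experiments. They do not cover finite-width feature learning, deterministic dynamics, or buffers collected along an adaptive trajectory. We also do not know whether (3) remains stable for all $\gamma<1$ when $\sigma=0$, as in DDPG.

## A Supporting Details for Section 4

### A.1 Conventions and Standard Facts

Throughout, $n$ is large, and "w.h.p." means with probability tending to one. The symbol $\lesssim$ hides constants depending on the fixed problem data, including $\sigma$, and $\lessapprox$ also hides powers of $\log n$. In A.4 and A.5, constants may depend on the fixed $\pi$ and $b$. We write $\|\cdot\|_2$ for Lebesgue $L^2$ norms.

**The kernel.** Let $\vartheta$ be the angle between $\tilde x=(x,1)$ and $\tilde y=(y,1)$. Up to a constant factor, $k(x,y)=|\tilde x||\tilde y|\kappa_K(\vartheta)$, where $\vartheta_0=\vartheta$, $\kappa_0=\cos\vartheta$ and, with $\pi=3.14\ldots$ in this display,
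$$\cos\vartheta_{l+1}=\frac{\sin\vartheta_l+(\pi-\vartheta_l)\cos\vartheta_l}{\pi},\qquad\kappa_{l+1}=\Big(1-\frac{\vartheta_l}{\pi}\Big)\kappa_l+\cos\vartheta_{l+1}.$$
For $K\ge2$, the reproducing kernel Hilbert space of $\kappa_K$ on the sphere $\mathbb S^D$ is $H^{(D+1)/2}(\mathbb S^D)$, with equivalent norms ([22]; see also [16]). Restricting it through the chart $x\mapsto\tilde x/|\tilde x|$ gives $H=H^m(\mathcal X)$, again with equivalent norms. In particular, $H$ embeds in the Hölder space $C^{1/2}$.

Since $1-\cos\vartheta_{l+1}=\vartheta_l^2/2+O(\vartheta_l^3)$ is analytic in $\vartheta_l$, so is $\vartheta_{l+1}$. Hence $\kappa_K$ is smooth on the range of $\vartheta$, including $0$, and induction gives $\kappa_K'(0)<0$. The function $\vartheta^2$ is smooth in $(x,y)$ and comparable to $|x-y|^2$. The chain rule gives
$$|\partial^\alpha k(x,y)|\le C_\alpha|x-y|^{1-|\alpha|}\qquad(|\alpha|\ge1,\ x\ne y), \tag{4}$$
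for derivatives in both variables. Also, for each $x_0$ there are a vector $v_0$, a number $c_0\ne0$ and an invertible matrix $M$ such that, with $N(z)=|Mz|$,
$$\nabla_xk(x,y)=v_0+c_0\nabla N(x-y)+o(1)\qquad(x,y\to x_0,\ x\ne y). \tag{5}$$

**Sobolev facts.** Since $m>q/2$, functions on $\mathcal S$ satisfy the scaled embedding
$$\|v\|_\infty^2\lesssim t^{-q}\big(\|v\|_2^2+t^{2m}\|v\|_{H^m}^2\big),\qquad0<t\le1. \tag{6}$$
If $g(s,a)$ and its $s$-derivatives up to order $D+2$ are bounded, then
$$f\mapsto\int f(\cdot,a)g(\cdot,a)\,da\quad\text{is bounded } L^2(\mathcal X)\to L^2(\mathcal S)\text{ and } H\to H^m(\mathcal S). \tag{7}$$
This follows by differentiation at integer orders and interpolation between them. By Assumption 1, $P:L^2(\mathcal S)\to H$ is Hilbert–Schmidt, with squared norm $\int\|P(s'\mid\cdot)\|_H^2\,ds'$.

### A.2 Interpolation at Random Points

Partition $\mathcal X$ into cubes of side $h\asymp(\log^2n/n)^{1/D}$. Partition each cube into $J_0^D$ equal subcubes, for a large constant $J_0\ge\sqrt D$. Call a finite set *regular* if it meets every subcube and has at most $C\log^2n$ points in every cube.

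Let $\mathcal E_0$ be the event that $\{x_1,\dots,x_n\}$ is regular and remains so after any one point is deleted. For a large enough $C$, it holds w.h.p. by Chernoff's bound. The first inequality below is a standard sampling inequality [24].

**Lemma 1.** *Let $Y$ be regular and put $\delta(x)=\operatorname{dist}(x,Y)$, so that $\delta\le h$. Every $f\in H$ satisfies*
$$\|f\|_2^2\lesssim h^D\sum_{y\in Y}f(y)^2+h^{2m}\|f\|_H^2. \tag{8}$$
*If $f$ vanishes on $Y$ and $0<t\le h$, then*
$$\int_{\{\delta\le t\}}f^2/\delta^2\lessapprox t^{D-1}\|f\|_H^2. \tag{9}$$

*Proof.* Let $|\cdot|_m$ denote the top-order Sobolev seminorm, in Slobodeckij form when $m$ is fractional. On the unit cube, $f$ is within $C|f|_m$ in $H^m$ of a polynomial of degree less than $m$ [23]. If $J_0$ is large, such a polynomial is controlled by its values at any choice of one point per subcube. Using $H^m\subset C^{1/2}$ and rescaling to a cube $\Omega$ of side $h$, we obtain
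$$\|f\|^2_{L^2(\Omega)}+h^{D+1}[f]_\Omega^2\lesssim h^D\sum_{y\in Y\cap\Omega}f(y)^2+h^{D+1}|f|_{m,\Omega}^2,$$
where $[f]_\Omega$ is the $\tfrac12$-Hölder seminorm. Since $\sum_\Omega|f|_{m,\Omega}^2\lesssim\|f\|_H^2$, summation gives (8).

If $f$ vanishes on $Y$, summation also gives $\sum_\Omega[f]_\Omega^2\lesssim\|f\|_H^2$. For $x\in\Omega$ we have $f(x)^2\lesssim\delta(x)\sum_{\Omega'}[f]_{\Omega'}^2$, summing over the cubes that touch $\Omega$. These contain $O(\log^2n)$ points of $Y$. Because $D\ge2$,
$$\int_{\Omega\cap\{\delta\le t\}}\delta^{-1}\lessapprox\int_{|z|\le t}|z|^{-1}dz\lesssim t^{D-1}.$$
Summing over $\Omega$ proves (9). ∎

Let $\Pi f=\mathcal I((f(x_i))_i)$, the orthogonal projection of $H$ onto $H_n$. For $f\in H$ and a bounded linear functional $\ell$ on $H$, define
$$\|f\|_h^2=\|f\|_2^2+h^{2m}\|f\|_H^2,\qquad\|\ell\|_*=\sup_{\|f\|_h\le1}|\ell(f)|.$$
On $\mathcal E_0$, (8) gives
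$$\|(\Pi-1)f\|_h\lesssim h^m\|f\|_H. \tag{10}$$
Put $\delta_i=\min_{j\ne i}|x_i-x_j|$. A smooth bump of height one and radius $\delta_i/2$ has squared $H^m$ norm $O(1/\delta_i)$. These bumps have disjoint supports, so at most two contribute to each difference in the Slobodeckij seminorm. Minimality of the interpolant gives
$$\|\mathcal Iy\|_H^2\lesssim\sum_iy_i^2/\delta_i. \tag{11}$$

**Lemma 2.** *For every deterministic $\ell$ and $0<t\le h$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E_0}\sum_{i:\,\delta_i\le t}\ell(L_i)^2\Big]\lessapprox\Big(\frac th\Big)^{D-1}\frac{\|\ell\|_*^2}{n}.$$
*For $t=h$, the sum includes every $i$.*

*Proof.* Fix $i$ and condition on a regular $Y=\{x_j:j\ne i\}$. Let $H_Y$ be the subspace of functions vanishing on $Y$, and let $g\in H_Y$ represent $\ell$ on it. Then $g$ does not depend on $x_i$, and (8) gives $\|g\|_H\lesssim h^m\|\ell\|_*$.

The function $L_i$ is the least-norm element of $H_Y$ with value one at $x_i$. Hence $L_i/\|L_i\|_H^2$ represents evaluation at $x_i$ on $H_Y$, and
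$$|\ell(L_i)|=|g(x_i)|\,\|L_i\|_H^2\lesssim|g(x_i)|/\delta_i .$$
Integrating over $x_i$ with (9) bounds the $i$th term by $t^{D-1}h^{D+1}\|\ell\|_*^2$, up to logarithms. Sum over $i$ and use $nh^{2D}\lessapprox1/n$. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Put $\eta=h^{1+1/(2D^2)}$. Let $W$ be the space $H$, and $V$ the space $H^m(\mathcal S)$, with the Hilbert norms
$$\|f\|_W^2=\|f\|_{\mathrm w}^2+\eta^{2m}\|f\|_H^2,\qquad\|v\|_V^2=\|v\|_2^2+\eta^{2m}\|v\|_{H^m}^2 .$$
Note that $\|f\|_W\le\|f\|_h$. If $g$ is smooth and compactly supported inside $\mathcal A$, then $\sum_j(1+|j|)^{2p}|g_j|^2\lesssim\|g\|_{C^p}^2$. Together with Cauchy–Schwarz, (7) and $\mathbb Eu=0$, this gives, uniformly over $\pi\in\mathcal C$,
$$\|A_\pi f\|_V\lesssim\|f\|_W,\qquad|G_\mu(f)|\le C_\mu\sup_s\|b(s)\|\,\|f\|_{\mathrm w}. \tag{12}$$

**Lemma 3.** *There is an event $\mathcal E_1\subset\mathcal E_0$, determined by $x_1,\dots,x_n$ and holding w.h.p., on which*
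$$\sum_i\|L_i\|_W^2+\eta^{-q}\|\mathcal I\|^2_{\mathbb R^n\to W}\le\lambda^{5/2}.$$

*Proof.* By (6) and (7), the real and imaginary parts of $f\mapsto f_j(s)$ have $\|\cdot\|_*^2\lesssim h^{-q}$, uniformly in $s$ and $j$. The weights $(1+|j|)^{-2p}$ are summable. Thus Lemma 2 and Markov's inequality give, w.h.p., for $t=h^{2-1/D}$,
$$\sum_i\|L_i\|_{\mathrm w}^2\lessapprox h^p,\qquad\sum_{i:\,\delta_i\le t}\|L_i\|_{\mathrm w}^2\lessapprox(t/h)^{D-1}h^p\le h^{D-1+1/D}. \tag{13}$$
Since $\mathbb P(\delta_i\le r)\lesssim nr^D$, we have $\mathbb E\delta_i^{-1}\lesssim n^{1/D}$. By Markov's inequality and a union bound, w.h.p.
$$\sum_i\delta_i^{-1}\lessapprox h^{-D-1},\qquad\max_i\delta_i^{-1}\lessapprox h^{-2}.$$
Let $\mathcal E_1$ be the intersection of these events with $\mathcal E_0$. On it, (11) gives
$$\sum_i\|L_i\|_W^2\lessapprox h^p+(\eta/h)^{D+1}\lesssim h^{1/D^2}.$$

For the operator norm, take $|y|=1$ and split $y=y'+y''$, where $y'$ keeps the coordinates with $\delta_i>t$. By (8) and (11),
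$$\|\mathcal Iy'\|_2^2\lesssim h^{D+1}/t=h^{D-1+1/D}.$$
By (13) and Cauchy–Schwarz, $\|\mathcal Iy''\|_{\mathrm w}^2$ obeys the same bound up to logarithms. Since $D-1\ge q$ and $2m-q\ge2$,
$$\eta^{-q}\|\mathcal Iy\|_W^2\lessapprox\eta^{-q}h^{q+1/D}+\eta^2h^{-2}\lesssim h^{1/D^2}.$$
Finally, $h^{1/D^2}\lessapprox\lambda^3$. ∎

The transition noise is described by
$$\zeta_i(v)=v(s_i')-(Pv)(x_i),\qquad Zv=\sum_i\zeta_i(v)L_i .$$
The operator $Z:V\to W$ does not involve the policy. Let $\mathbb E_x$ and $\mathbb P_x$ denote conditioning on $x_1,\dots,x_n$. Under $\mathbb P_x$, the $\zeta_i$ are independent and centered. By (6) and the bounded transition density,
$$|\zeta_i(v)|\lesssim\eta^{-q/2}\|v\|_V,\qquad\mathbb E_x\zeta_i(v)^2\le\mathbb E_xv(s_i')^2\lesssim\|v\|_2^2\quad\text{for fixed }v. \tag{14}$$

**Lemma 4.** *On $\mathcal E_1$, $\mathbb P_x(\|Z\|>\lambda)\le8n\exp(-c\lambda^{-1/4})$.*

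*Proof.* We use the intrinsic-dimension Bernstein inequality [25, Theorem 7.3.1]. Let $Z$ be a sum of independent centered matrices of norm at most $L$. Suppose $\mathbb EZZ^*\preceq V_1$ and $\mathbb EZ^*Z\preceq V_2$, and put $\bar v=\max(\|V_1\|,\|V_2\|)$. Then, for $t\ge\sqrt{\bar v}+L/3$,
$$\mathbb P(\|Z\|\ge t)\le4\,\frac{\operatorname{tr}V_1+\operatorname{tr}V_2}{\bar v}\exp\Big(-\frac{t^2/2}{\bar v+Lt/3}\Big).$$
Our $Z$ has range in the $n$-dimensional space $H_n$. Its infinite-dimensional domain is handled by restricting to increasing finite-dimensional subspaces.

By (14) and Lemma 3, we have $L\lesssim\lambda^{5/4}$ and
$$\mathbb E_xZZ^*\preceq C\eta^{-q}\mathcal I\mathcal I^*\preceq C\lambda^{5/2}\,\mathrm{Id}_{H_n}=:V_1,\qquad\|\mathbb E_xZ^*Z\|\lesssim\sum_i\|L_i\|_W^2\le\lambda^{5/2}.$$
Take $V_2=\mathbb E_xZ^*Z$, whose trace is at most that of $V_1$, and $t=\lambda$. ∎

**Stability.** Let $\mathcal E_2=\mathcal E_1\cap\{\|Z\|\le\lambda\}$. This event holds w.h.p. and does not depend on the rewards. Iteration (3) reads
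$$\hat Q_{t+1}=\Pi R+\nu\mathcal I\epsilon+\gamma T_{\pi_t}\hat Q_t,\qquad T_\pi=(\Pi P+Z)A_\pi .$$
On $\mathcal E_2$, (10) and (12) give $\|T_\pi-PA_\pi\|_{W\to W}\le C_1\lambda$ for all $\pi\in\mathcal C$.

Every product of operators $PA_\pi$, with arbitrary policies, has norm at most a constant $C_2\ge1$ on $W$. Indeed, each factor maps both $W$ and $C(\mathcal X)$ boundedly into $H$, and is nonexpansive in the supremum norm.

Expand a product of $l$ operators $T_\pi$ around the $PA_\pi$. A term with $j$ perturbation factors has norm at most $C_2^{j+1}(C_1\lambda)^j$. Therefore
$$\gamma^l\,\|T_{\pi_l}\cdots T_{\pi_1}\|\le C_2\gamma^l(1+C_1C_2\lambda)^l\le C_2\Big(\frac{1+\gamma}2\Big)^l. \tag{15}$$
In particular, $\|(1-\gamma T_\pi)^{-1}\|\lesssim1$. The extrapolation matrix $((A_\pi L_j)(s_i'))_{ij}$ has the same nonzero eigenvalues as $T_\pi$, so its spectral radius is at most $1+O(\lambda)$.

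**Parts (i) and (ii).** On $\mathcal E_1$ we have $\mathbb E_x\|\mathcal I\epsilon\|_W^2\le\lambda^{5/2}$, so $\|\mathcal I\epsilon\|_W\le\lambda$ w.h.p. The exact iterates are bounded in the supremum norm, hence in $H$ by Assumption 1. The error $e_t=\hat Q_t-Q_t$ satisfies
$$e_{t+1}=\gamma T_{\pi_t}e_t+\big[(\Pi-1)R+\nu\mathcal I\epsilon+\gamma(T_{\pi_t}-PA_{\pi_t})Q_t\big].$$
The bracket has $W$-norm $O(\lambda)$. By (15), $\sup_t\|e_t\|_W\lesssim\lambda$, which proves (i).

An element of $H_n$ satisfies the equations in (ii) exactly when it is a fixed point of (3). By (15) the fixed point is unique, has $W$-norm $O(1)$, and attracts the iterates at the stated rate in $W$. This proves (ii), and also $\|\hat Q^\pi-Q_\sigma^\pi\|_W\lesssim\lambda$.

**Part (iii).** By Assumption 1, $Q^\pi$ and $Q_\sigma^\pi$ are bounded in $C^3$, uniformly in $\pi$ and $\sigma$. Since $u$ is symmetric with identity covariance, Taylor's theorem bounds $|G_\mu(Q^\pi_\sigma)-G_0(Q_\sigma^\pi)|$ by $C\mu^2\sup\|b\|$. It also gives
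$$Q_\sigma^\pi-Q^\pi=\gamma P\big[A_\pi(Q_\sigma^\pi-Q^\pi)+O(\sigma^2)\big].$$
This difference is $O(\sigma^2)$ in the supremum norm by contraction, and then in $C^1$ by Assumption 1. Combining these bounds with (12) proves (iii). ∎

**Corollary 1.** The densities $\rho^{\pi_\theta}$ are uniformly bounded, so (iii) applies to all $\theta$ at once. For every vector $g$, smoothness of $J$ gives
$$J(\theta+g/L_J)\ge J(\theta)+\frac{|\nabla J(\theta)|^2-|g-\nabla J(\theta)|^2}{2L_J}.$$
Sum this along the iterates. ∎

### A.4 Proof of Theorem 2(i)

Fix $\pi$ and write $A=A_\pi$, $T=T_\pi$, $Q=Q_\sigma^\pi$ and $e=\hat Q^\pi-Q$. Put $\xi_i=\nu\epsilon_i+\gamma\zeta_i(AQ)$. Under $\mathbb P_x$, these variables are independent and centered, with bounded moments of every order. On $\mathcal E_2$,
$$e=\gamma Te+\mathcal I\xi+(\Pi-1)Q. \tag{16}$$
Let $v=\mathbf 1_{\mathcal E_2}Ae$. The difficulty is that $\zeta_i(v)$ evaluates $v$ at a point used to train it. The next lemma shows that this reuse costs only a constant. It uses resampling and the Hoeffding decomposition, as in [26].

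**Lemma 5.** *On $\mathcal E_1$, let $w_1,\dots,w_n$ be vectors in a Hilbert space, determined by $x_1,\dots,x_n$. Then*
$$\mathbb E_x\Big\|\sum_i\big(\xi_i+\gamma\zeta_i(v)\big)w_i\Big\|\lesssim\Big(\sum_i\|w_i\|^2\Big)^{1/2}.$$

*Proof.* The sum involving $\xi_i$ is bounded by independence. By (15) and (16), $\|v\|_V\lesssim\|\mathcal I\xi\|_W+h^m$. Hence $\mathbb E_x\|v\|_V^2\lesssim1$, and higher moments grow at most polynomially in $n$.

*Step 1: resampling one transition.* Replace $(\epsilon_i,s_i')$ by a conditionally independent copy, and mark all resulting objects with a tilde. Since $(T-\tilde T)e=(v(s_i')-v(\tilde s_i'))L_i$ on $\mathcal E_2$, subtracting the two versions of (16) gives, on $\mathcal E_2\cap\tilde{\mathcal E}_2$,
$$v-\tilde v=c_ig_i,\qquad g_i=\mathbf 1_{\tilde{\mathcal E}_2}A(1-\gamma\tilde T)^{-1}L_i,\qquad c_i=\xi_i-\tilde\xi_i+\gamma\big(v(s_i')-v(\tilde s_i')\big).$$
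We have $\|g_i\|_V\lesssim\|L_i\|_W$. By (6) and Lemma 3, $\|g_i\|_\infty\le1/2$. Substituting $v(s_i')=\tilde v(s_i')+c_ig_i(s_i')$ therefore yields
$$|c_i|\le2\big(|\xi_i|+|\tilde\xi_i|+|\tilde v(s_i')|+|v(\tilde s_i')|\big).$$
Under $\mathbb P_x$, the functions $\tilde v$ and $g_i$ are independent of $s_i'$, and $v$ is independent of $\tilde s_i'$. By (14), the right side has bounded second moment, and $\mathbb E_x\zeta_i(g_i)^2\lesssim\|L_i\|_W^2$.

By Lemma 4 and the moment bounds, the complement of $\mathcal E_2\cap\tilde{\mathcal E}_2$ contributes less than any power of $1/n$. Let $\mathbb E_i$ integrate out $(\epsilon_i,s_i')$, so that $\mathbb E_iv$ is the average of $\tilde v$ over the copy. Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E_x\|v-\mathbb E_iv\|_2^2\lesssim\|L_i\|_W^2+n^{-2},\qquad\mathbb E_x|\zeta_i(v-\mathbb E_iv)|\lesssim\|L_i\|_W+n^{-1}. \tag{17}$$
The second bound, Cauchy–Schwarz and Lemma 3 control $\sum_i\zeta_i(v-\mathbb E_iv)w_i$ as required.

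*Step 2: the remaining sum.* Let $v=\sum_{U\subset[n]}v_U$ be the Hoeffding decomposition under $\mathbb P_x$, so that $\mathbb E_iv=\sum_{U\not\ni i}v_U$. For $i\in U$, the variable $\zeta_i(v_{U\setminus i})$ depends only on the coordinates in $U$ and is centered in each of them. Terms with different $U$ are thus orthogonal. By Cauchy–Schwarz and (14),
$$\begin{aligned}\mathbb E_x\Big\|\sum_i\zeta_i(\mathbb E_iv)w_i\Big\|^2&=\sum_U\mathbb E_x\Big\|\sum_{i\in U}\zeta_i(v_{U\setminus i})w_i\Big\|^2\\&\lesssim\Big(\sum_i\|w_i\|^2\Big)\sum_U(|U|+1)\,\mathbb E_x\|v_U\|_2^2 .\end{aligned}$$
The last sum equals $\mathbb E_x\|v\|_2^2+\sum_i\mathbb E_x\|v-\mathbb E_iv\|_2^2$, which is $O(1)$ by (17) and Lemma 3. ∎

**Proposition 1.** *For every deterministic sequence $\ell=\ell_n$ of bounded linear functionals on $H$, w.h.p. $|\ell(e)|\lessapprox n^{-1/2}\|\ell\|_*$.*

*Proof.* On $\mathcal E_2$, rewrite (16) as
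$$e=y+\gamma\Pi F,\qquad F=PAe,\qquad y=\sum_i\big(\xi_i+\gamma\zeta_i(v)\big)L_i+(\Pi-1)Q .$$
Apply Lemma 5 with $w_i=\ell(L_i)$. With Lemma 2, (10), $h^m\le n^{-1/2}$ and Markov's inequality, it gives $|\ell(y)|\lessapprox n^{-1/2}\|\ell\|_*$ w.h.p.

The operator $PA:L^2(\mathcal X)\to H$ is Hilbert–Schmidt. Hence $\|PAf\|_H^2=\sum_j\ell_j(f)^2$ for deterministic functionals with $\sum_j\|\ell_j\|_*^2\lesssim1$. Lemma 2 gives $\sum_i\|PAL_i\|_H^2\lessapprox1/n$ w.h.p. Lemma 5 with $w_i=PAL_i$, together with (10), then gives $\|PAy\|_H\lessapprox n^{-1/2}$ w.h.p.

Applying $PA$ to the equation for $e$ yields
$$(1-\gamma PA)F=PAy+\gamma PA(\Pi-1)F.$$
The powers of $PA$ are uniformly bounded on $H$, so $1-\gamma PA$ has a bounded inverse there. The last term has norm $O(h^m\|F\|_H)$ and can be absorbed. Thus $\|F\|_H\lessapprox n^{-1/2}$. Finally, $|\ell(\Pi F)|\lesssim\|\ell\|_*\|F\|_H$. ∎

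It remains to bound the dual norm of a coordinate $\ell_\mu$ of $G_\mu$.

**Case $\mu\ge h$.** Cauchy–Schwarz gives $|\ell_\mu(f)|^2\lesssim\mu^{-p-2}\|f\|_2^2$.

**Case $n^{-8}\le\mu<h$.** Extend $f$ to $\mathbb R^D$ by an operator bounded on both $L^2$ and $H^m$, and take the Fourier transform in $a$. The multiplier $\mu^{-1}\mathbb E[ue^{\mathrm i\mu\omega\cdot u}]$ is bounded by $C|\omega|/(1+\mu|\omega|)$. Cauchy–Schwarz in $(s,\omega)$ gives
$$\|\ell_\mu\|_*^2\lesssim\int_{\mathbb R^p}\frac{|\omega|^2\,d\omega}{(1+\mu|\omega|)^2(1+|h\omega|^{2m})}\lesssim h^{-p-2}\log(2+h/\mu),$$
because $2m\ge p+2$.

In both cases, Proposition 1 and $h\gtrsim n^{-1/D}$ prove the claim.

**Case $0\le\mu<n^{-8}$.** For $f$ in $C^1$, or a linear combination of kernel sections, and every $\mu\ge0$,
$$G_\mu(f)=\int b(s)\,\mathbb E_u\Big[uu^\top\!\int_0^1\nabla_af(s,\pi(s)+t\mu u)\,dt\Big]ds. \tag{18}$$
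Take $f=k(\cdot,x_i)$ with $x_i=(s_i,a_i)$. By (4), the gradient in (18) differs from its value at $\mu=0$ by at most
$$C\min\{1,\mu/|s-s_i|\}\le C\mu^{1/2}|s-s_i|^{-1/2}.$$
Integration gives $|\ell_\mu(f)-\ell_0(f)|\lesssim\mu^{1/2}$.

Write $\hat Q^\pi=\sum_i\alpha_ik(\cdot,x_i)$. W.h.p., $|\alpha_i|=|\langle\hat Q^\pi,L_i\rangle_H|\lesssim\eta^{-2m}\le n^2$. Replacing $\mu$ by $n^{-8}$ therefore changes $\ell_\mu(\hat Q^\pi)$ by $O(1/n)$. The same holds for $\ell_\mu(Q)$, so the previous case applies. ∎

### A.5 Proof of Theorem 2(ii) and Theorem 3

Condition on all pairs $(x_i,s_i')$, and suppose that $\mathcal E_2$ holds. Then $\hat Q^\pi$ is a linear function of the reward vector $r$. For any linear functional $\ell$ on $H_n$, we can write $\ell(\hat Q^\pi)=z\cdot r$, which is Gaussian with variance $\nu^2|z|^2$.

Each $f\in H_n$ is the fixed point for the rewards $r_i^f=f(x_i)-\gamma(Af)(s_i')$. Hence $\ell(f)=z\cdot r^f$, and the conditional variance satisfies
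$$\operatorname{Var}\ell(\hat Q^\pi)\ge\nu^2\,\frac{\ell(f)^2}{|r^f|^2}\qquad(f\in H_n,\ f\neq0). \tag{19}$$
Both theorems follow from suitable choices of $f$.

Choose a row $b_1$ of $b$ and an interior state $s_0$ with $b_1(s_0)\ne0$. Let $\ell_\mu$ be the corresponding coordinate of $G_\mu$, and write $x(s)=(s,\pi(s))$.

**Lemma 6.** *There are points $y_1,\dots,y_{J_1}\in\mathbb R^D$ and $\beta>0$ with the following property. Suppose $|s-s_0|\le\beta$, $0<\tau\le\beta$, $0\le\mu\le\beta\tau$, and $|y_l'-y_l|\le\beta$ for all $l$. Then some linear combination $f$ of the functions $k(\cdot,x(s)+\tau y_l')$ satisfies*
$$\ell_\mu(f)\gtrsim\tau^{q-1},\qquad|f(x)|\lesssim(1+|x-x(s)|/\tau)^{-D-2}.$$

*Proof.* Put $j=D+3$. Take any points $y_l$ and coefficients $c_l$ such that $\sum_lc_lg(y_l)=0$ for all polynomials $g$ of degree less than $j$. Append a set that is unisolvent for these polynomials, with coefficients zero. For nearby points $y_l'$, we can then correct the coefficients continuously to $c_l'$ so that the same identities hold. Define
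$$f=\tau^{-1}\sum_lc_l'\,k(\cdot,x(s)+\tau y_l').$$
When $|x-x(s)|\ge C\tau$, apply Taylor's theorem in the second argument and (4). Otherwise, use that $k$ is Lipschitz and $\sum_lc_l'=0$. Away from the nodes, this gives
$$|f(x)|+\tau|\nabla f(x)|\lesssim(1+|x-x(s)|/\tau)^{-D-2}. \tag{20}$$

*The limit.* Let $s\to s_0$, $\tau\to0$, $\mu/\tau\to0$ and $y_l'\to y_l$. In (18), substitute $s+\tau z$ for the state. By (5) at $x(s_0)$, the bound (20) and dominated convergence,
$$\tau^{1-q}\ell_\mu(f)\longrightarrow\Lambda:=c_0\int_{\mathbb R^q}\sum_lc_l\,\big\langle\bar b,\nabla N\big((z,\pi'(s_0)z)-y_l\big)\big\rangle\,dz,$$
where $\bar b=(0,b_1(s_0))$. The vector $v_0$ in (5) cancels because the coefficients sum to zero. It suffices to choose the points and coefficients so that $\Lambda\ne0$. We may then change the sign of the coefficients if necessary and take $\beta$ small.

*A choice with $\Lambda\ne0$.* Let $\mathcal T=\{M(z,\pi'(s_0)z):z\in\mathbb R^q\}$. The vector $M\bar b$ is not in $\mathcal T$. Let $\mathbf n$ be the unit vector along its component orthogonal to $\mathcal T$, and take $y_l=t_lM^{-1}\mathbf n$ with $t_l\neq0$. The component of $M\bar b$ along $\mathcal T$ contributes an odd, integrable function of $z$. Therefore $\Lambda$ is a nonzero multiple of
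$$\lim_{R_0\to\infty}\sum_lc_lt_lI_q(t_l),\qquad I_q(t)=\int_0^{R_0}\frac{r^{q-1}\,dr}{\sqrt{r^2+t^2}}.$$
With $S_0=\sqrt{R_0^2+t^2}$, direct integration gives
$$I_1=\log(R_0+S_0)-\log|t|,\qquad I_2=S_0-|t|,\qquad(q-1)I_q=R_0^{q-2}S_0-(q-2)t^2I_{q-2}\quad(q\ge3).$$
Consequently $tI_q(t)=C_q\chi(t)+g_{R_0}(t)$ with $C_q\ne0$, where
$$\chi(t)=t^q\log|t|\ \ (q\text{ odd}),\qquad\chi(t)=t^q\operatorname{sign}t\ \ (q\text{ even}).$$
The remainder is smooth, and its $j$th derivative is $O(R_0^{q-j})$ for bounded $t$. It vanishes in the limit, by the polynomial identities. Thus $\Lambda$ is a nonzero multiple of $\sum_lc_l\chi(t_l)$.

No polynomial agrees with $\chi$ on $\mathbb R\setminus\{0\}$. Hence some divided difference of $\chi$ of order $j$, with nonzero nodes, does not vanish. Take its nodes and coefficients. ∎

**Proof of Theorem 2(ii).** Put $\mu_1=\min\{\mu_0,\beta^2/2\}$ and $\tau=(\mu+n^{-1/D})/\beta$. Place $N_0\asymp\tau^{-q}$ sites $s$ on a grid of spacing $C\tau$ within distance $\beta$ of $s_0$. To each site attach the $J_1$ balls with centers $x(s)+\tau y_l$ and radius $\beta\tau$. Choose $C$ so that balls of different sites are disjoint. Call a site *usable* if each of its balls contains a buffer point.

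We claim that w.h.p. at least $cN_0$ sites are usable. If $\tau\ge n^{-1/(2D)}$, all are usable w.h.p. by a union bound. Otherwise $N_0\gtrsim n^{q/(2D)}$. Each ball has probability at least $c/n$, so splitting the sample into $J_1$ blocks shows that each site is usable with probability at least a positive constant. Multinomial counts are negatively associated [27], so the indicators of usability are nonpositively correlated. Chebyshev's inequality proves the claim.

Apply Lemma 6 at each usable site, with buffer points as nodes, and let $f\in H_n$ be the sum of the resulting functions. Then $\ell_\mu(f)\gtrsim\tau^{-1}$. Since $\pi$ is Lipschitz, summing the decay bounds over the grid gives
$$|f(s,a)|\lesssim\psi(s,a):=(1+|a-\pi(s)|/\tau)^{-p-1}.$$
The function $\psi$ is deterministic. The sum $\sum_i\psi(x_i)^2$ has mean and variance $O(n\tau^p)$, and $n\tau^p\to\infty$, so the sum is $O(n\tau^p)$ w.h.p. Also $\|Af\|_\infty\lesssim\tau^p$. Hence $|r^f|^2\lesssim n\tau^p$, and (19) gives, w.h.p.,
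$$\operatorname{Var}\ell_\mu(\hat Q^\pi)\gtrsim\frac1{n\tau^{p+2}}\asymp\Delta_n^2 .$$
A Gaussian with this variance lies in any given interval of length $2t\Delta_n$ with probability $O(t)$. ∎

**Proof of Theorem 3.** Constants may now depend on $\rho$ and $\mu$. The density of $(s,\pi(s)+\mu u)$ is bounded below on some ball $O\subset\mathcal X$. It suffices to bound $\|\hat Q^\pi-Q^\pi\|_{L^2(O)}$ from below.

By (11) and $H\subset C^{1/2}$, we have $L_i\ge1/2$ on the ball of radius $c\delta_i$ around $x_i$, for some $c<1/2$. On $\mathcal E_1$, (12), (14) and Lemma 3 give
$$\mathbb E_x\sum_{i,l}(AL_i)(s_l')^2\lesssim n\lambda^{5/2}=o(n).$$
So w.h.p. $|r^{L_i}|\le2$ for all but $o(n)$ indices. For each such index, (19) with $f=L_i$ gives $\operatorname{Var}\hat Q^\pi(x)\ge\nu^2/16$ throughout its ball.

Fix a small $\alpha>0$. W.h.p., a constant fraction of the $x_i$ lie in the ball concentric with $O$ of half the radius. The expected number of indices with $\delta_i<\alpha n^{-1/D}$ is $O(\alpha^Dn)$. The balls around the $x_i$ are disjoint. By Markov's inequality, with probability at least $1-C\alpha^D-o(1)$,
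$$\Sigma:=\int_O\operatorname{Var}\hat Q^\pi(x)\,dx\ge c\alpha^D .$$

A Gaussian vector $X$ with any mean and covariance eigenvalues $\lambda_j$ of sum $\Sigma$ satisfies
$$\mathbb Ee^{-\|X\|^2/(2t^2)}\le\prod_j(1+\lambda_j/t^2)^{-1/2}\le t/\sqrt\Sigma,$$
and hence $\mathbb P(\|X\|\le t)\le2t/\sqrt\Sigma$. Applying this conditionally in $L^2(O)$ yields
$$\limsup_n\mathbb P(\mathrm{PRE}_n\le t)\le C\alpha^D+Ct\alpha^{-D/2}.$$
Let $t\downarrow0$, and then $\alpha\downarrow0$. ∎
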